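\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\G}{\tilde G}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\mathbf e}

\title{An exact solution of a gap acceptance queue\\ with Markov platooning and repeated gap reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abhishek, Boon and N\'u\~nez-Queija found the service-time transform and the delay of vehicles that must cross a Markov modulated Poisson stream, assuming that every driver uses up his whole critical gap. We allow merging times shorter than the critical gaps, so that the unused part can serve a string of following vehicles. The major stream is any irreducible Markovian arrival process, possibly with blocked periods, and critical gaps may be continuously distributed. Drivers belong to finitely many classes. Within a class, later critical gaps either never exceed the first one or are independent of it. We assume that mean service times and blocked periods are finite, that the unused part of a critical gap is bounded, and that merging times are bounded away from zero.

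In general these service times have no semi-Markov representation with finitely many types. We prove that their transform is nevertheless the sum of an explicit finite-rank kernel and a nilpotent kernel. This gives the stability condition and finite matrix formulas for the transforms of the queue length, waiting time and sojourn time. The constants in these formulas are the unique solution of a finite linear system. The result also removes the limited gap reusability assumption that Abhishek, Boon and Mandjes needed for a Poisson major stream.
\end{abstract}

\section{Introduction}

Queues with semi-Markov service times go back to Neuts \cite{Neuts66}. They arise naturally at unsignalized intersections. A driver on the minor road waits until the major road is clear for a time $T$, his \emph{critical gap}, and then occupies the stop line for a \emph{merging time} $\Delta$. Three behaviours are commonly distinguished. The critical gap may be constant (B$_1$), drawn anew for each attempt (B$_2$, inconsistent), or drawn once per driver (B$_3$, consistent). An \emph{impatient} driver lowers his critical gap as attempts fail.

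The classical theory \cite{Tanner,Daganzo,HW} works with independent service times and an exceptional first service in each busy period. Two mechanisms destroy this independence. The first is correlation in the major stream, introduced as \emph{Markov platooning} in \cite{ABMN}. Abhishek, Boon and N\'u\~nez-Queija \cite[Theorem 1]{ABN} determine the service-time transform for B$_1$ when the major stream is a Markov modulated Poisson process (MMPP). They extend it to B$_2$ and B$_3$ and obtain the delay from the $M^X/SM2/1$ queue of \cite{ABNheavy}, which has batch arrivals, finitely many customer types and exceptional first services. They take $\Delta=T$ throughout, and their drivers are not impatient.

The second mechanism appears when $\Delta<T$. A driver then hands his successor an interval that is already known to be clear. Abhishek, Boon and Mandjes \cite{ABM} analyse this effect, with impatience, for a Poisson major stream, finitely many values of the critical gap and a bounded number of attempts. They need the \emph{limited gap reusability assumption} \cite[Assumption 1]{ABM}: a driver's critical gap never fits inside the interval left by his predecessor. When it fails, as it may for cars behind a truck, their method is an approximation.

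We treat both mechanisms together, without limited reusability and without discretizing the critical gaps. The main result is Theorem~\ref{thm:traffic}, which contains \cite[Theorem 1]{ABN} as a special case. It holds for $\Delta\le T$ under the assumptions summarized in the abstract and stated precisely as (A1)--(A3) in Section~\ref{sec:traffic}. The type of a driver now has a continuous coordinate, and Example~2 shows that no finite set of types can replace it. Two steps make an exact solution possible. First, the service kernel differs from a kernel of finite rank by a signed kernel that strictly shortens the inherited interval, and is therefore nilpotent. Second, the unknown boundary term of the queue, which is a measure, lies in an explicit finite-dimensional space, and finitely many linear equations determine it. No assumption on the multiplicity of roots is needed.

Several tools are borrowed. The first-passage kernel, its factorization, and the use of analyticity to find boundary terms are standard for finitely many types \cite{Neuts89,GHT}. General type spaces were considered by Tweedie \cite{Tweedie}. Representing a kernel by a signed matrix on an invariant space of functions is the idea behind rational arrival processes \cite{AB,BN}; in our case that space depends on the transform variable. Treating a batch as one customer follows \cite{ABN}, and recording the inherited interval in the type follows \cite{ABM}.

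Section~\ref{sec:queue} solves a queue with a continuum of types under three structural hypotheses. Section~\ref{sec:traffic} computes the service kernel of the intersection and verifies those hypotheses. Section~\ref{sec:examples} contains two examples.

\section{The $M^X/SM2/1$ queue with a continuum of types}\label{sec:queue}

\subsection{Model description}

Batches arrive according to a Poisson process of rate $\lambda>0$. Their sizes are independent copies of $B\ge1$, with finite mean and generating function $B(z)$. Customers are served one at a time in order of arrival.

A \emph{type} is a point $(y,i)$ of $\cS=[0,L]\times\{1,\dots,N\}$, and $y$ is called its \emph{lag}. We view a bounded Borel function on $\cS$ as a map $h:[0,L]\to\mathbb C^N$, and write $\one$ for the constant function. Kernels are complex kernels on $\cS$, normed by their largest total variation. They act on functions to their right and on finite complex measures to their left. A measure is \emph{carried by} $[0,a]$ if it vanishes on lags outside $[0,a]$. For $a<0$ this means that it is zero.

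Each service has a type at its start, a duration $G>0$ and a type at its end. Given the first, the other two are independent of the past and of the arrival process. For $\operatorname{Re}s\ge0$ put
\[
[\G(s)h(y)]_i=\E_{y,i}\big[e^{-sG}h(\text{type at the end})\big].
\]
If a customer is waiting, his service starts at once with the type left by his predecessor. Otherwise the next batch undergoes a set-up time $O\ge0$, after which service starts with a new type. The set-up time and the new type may depend on the old type and on the length of the idle period, and are otherwise independent of the past and of the arrivals. Put
\[
[\bar P(s)h(y)]_i=\E_{y,i}\big[e^{-sO}h(\text{new type})\big].
\]
We impose three hypotheses.
\begin{itemize}
\item[(H1)] The functions $\gamma(y,i)=\E_{y,i}[G]$ and $\E_{y,i}[O]$ are bounded.
\item[(H2)] There are $m\ge1$, $\varepsilon\in(0,1)$, $0<t_1<t_2$ and a probability measure $\nu$ such that $m$ back-to-back services, started from any type, satisfy
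\[
\P_{y,i}\big(t_1\le\text{total duration}\le t_2,\ \text{final type}\in\cdot\,\big)\ge\varepsilon\nu(\cdot).
\]
There is also $\eta>0$ such that, from any type, an idle period ends with $O=0$ and new type $(0,1)$ with probability at least $\eta$.
\item[(H3)] For $\operatorname{Re}s\ge0$,
\begin{equation}\label{eq:dec}
\G(s)=V(s)+U(s)H(s).
\end{equation}
Here $U(s)$ is a row of $d$ bounded functions, the first of which is $\one$, $H(s)$ is a column of $d$ measures, and $V(s)$ is a kernel. All three are analytic for $\operatorname{Re}s>0$. There are $\tau,\delta\ge0$ and an integer $K\ge1$, with $L\le\tau+(K-1)\delta$, such that $V(s)((y,i),\cdot)$ is carried by $[0,y-\delta]$ and is zero for $y\le\tau$. The measure $\bar P(s)((y,i),\cdot)$ is carried by $[0,y]$.
\end{itemize}

Let $n=Kd$. Omitting the argument $s$, define a row $\Xi$ of $n$ functions and an $n\times n$ matrix $M$ by
\begin{equation}\label{eq:M}
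\Xi=\big[U\ \ VU\ \cdots\ V^{K-1}U\big],\qquad
M=\begin{bmatrix}
HU&\cdots&HV^{K-2}U&HV^{K-1}U\\
I& & &0\\
 &\ddots& &\vdots\\
 & &I&0
\end{bmatrix}.
\end{equation}
For $K=1$ this means $M=HU$. Let $\e$ be the first unit column vector, so that $\Xi\e=\one$.

\begin{lemma}\label{lem:matrix}
We have $V(s)^K=0$ and $\G(s)\Xi(s)=\Xi(s)M(s)$. For $\operatorname{Re}s>0$, the spectral radius of $M(s)$ is less than one.
\end{lemma}

\begin{proof}
For any measure $\mu$, the measure $\mu V^{K-1}$ is carried by $[0,L-(K-1)\delta]\subseteq[0,\tau]$. Hence $\mu V^K=0$. The identities $\G V^kU=V^{k+1}U+U(HV^kU)$, $0\le k<K$, now give $\G\Xi=\Xi M$.

Let $Mv=\zeta v$ with $\zeta\ne0$ and $v\ne0$, and split $v$ into blocks $v_0,\dots,v_{K-1}$. Then $v_k=\zeta^{-k}v_0$, so $v_0\ne0$. Since $H\Xi v=\zeta v_0$, the function $\Xi v$ is nonzero, and it is an eigenfunction of $\G$ with eigenvalue $\zeta$. By (H2),
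\[
|\zeta|^m\le\|\G(s)^m\|\le1-\varepsilon+\varepsilon e^{-t_1\operatorname{Re}s}<1.\qedhere
\]
\end{proof}

Call a Markov kernel $P$ \emph{Doeblin} if all rows of some power $P^k$ dominate $\varepsilon'\nu'$, for a probability measure $\nu'$ and some $\varepsilon'\in(0,1)$. Subtracting this common part gives
\begin{equation}\label{eq:doeblin}
\|\mu P^j\|\le(1-\varepsilon')^{\lfloor j/k\rfloor}\|\mu\|\qquad\text{whenever }\mu\one=0.
\end{equation}
Thus $P$ has a unique invariant probability measure, and every invariant complex measure is a multiple of it. By (H2), $\G(0)$ is Doeblin. Let $\pi$ be its invariant law and put
\[
g=\pi\gamma,\qquad \rho=\lambda\E[B]\,g.
\]

\begin{lemma}\label{lem:stab}
At $s=0$, the equation $c=c\sum_{k<K}HV^kU$ has a one-dimensional space of row vector solutions, and $\pi=cH\sum_{k<K}V^k$ for one of them. The mean number of customers in a busy period is finite if and only if $\rho<1$. In that case the queue regenerates, with a finite mean number of customers per cycle.
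\end{lemma}

\begin{proof}
For $c=\pi U$ we have $\pi=\pi V+cH$. Hence $\pi=cH\sum_kV^k$, and $c$ is a nonzero solution. Conversely, let $c$ be any solution and put $\mu=cH\sum_kV^k$. Then $\mu U=c$ and $\mu=\mu V+cH=\mu\G(0)$. So $\mu$ is a multiple of $\pi$, and $c$ is a multiple of $\pi U$.

By \eqref{eq:doeblin}, the function $v=\sum_{j\ge0}\G(0)^j(\lambda\E[B]\gamma-\rho\one)$ is bounded. Start a service with $X_0=x$ customers present. Let $X_j$ be the number left after $j$ services, and let $\vartheta$ be the first $j$ with $X_j=0$. Then
\[
X_j+v(\text{type after $j$ services})+j(1-\rho),
\]
stopped at $\vartheta$, is a martingale whose increments have bounded conditional absolute means.

If $\rho\ge1$ and $\E[\vartheta]<\infty$, optional stopping gives $x\le2\|v\|$. The first service of a busy period leaves more than $2\|v\|$ customers with positive probability, so the busy period has infinite mean size.

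If $\rho<1$, stopping at $\min(\vartheta,j)$ and letting $j\to\infty$ gives $\E[\vartheta]\le(x+2\|v\|)/(1-\rho)$. By (H1), the mean size of a busy period is then bounded uniformly in the type that precedes it. The queue regenerates whenever an idle period ends with $O=0$ and type $(0,1)$, and each idle period does so with conditional probability at least $\eta$.
\end{proof}

For the rest of this section $\rho<1$, and all distributions are the stationary ones.

\subsection{Queue length}

Let $X$ be the number of customers left behind by a departure, and let
\[
f_0=\P(X=0,\ \text{type at the departure}\in\cdot\,).
\]
For $|z|<1$ put $s_z=\lambda(1-B(z))$ and $\beta(z)=B(z)\bar P(s_z)$. Note that $\operatorname{Re}s_z>0$ and $\beta(0)=0$. On measure-valued analytic functions $p$ on the unit disc, define two linear maps by
\[
(\Theta p)(z)=\frac{p(z)+p(0)(\beta(z)-I)}{z},\qquad (\Lambda p)(z)=(\Theta p)(z)V(s_z).
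\]
The unknown of the problem will be a polynomial $x(z)=\sum_{j<K}x_jz^j$ whose coefficients are row vectors of length $d$, that is, $n$ numbers. With $p_x(z)=x(z)H(s_z)$, set
\begin{align}
\Gamma x&=\sum_{k=0}^{K-1}(\Lambda^kp_x)(0),\label{eq:Gamma}\\
\xi_x(z)&=(\Gamma x)\,(\beta(z)-I)\,\Xi(s_z)\,\big(zI-M(s_z)\big)^{-1}.\label{eq:xi}
\end{align}
Let $c_x(z)$ consist of the first $d$ entries of the row vector $\xi_x(z)$. The measure $\Gamma x$ is a finite sum of products of Taylor coefficients. For instance, if $K=2$, $H(s_z)=H_0+H_1z+\cdots$ and $\beta(z)=\beta_1z+\cdots$, then
\[
\Gamma x=x_0H_0+(x_1H_0+x_0H_1+x_0H_0\beta_1)V(\lambda).
\]

\begin{theorem}\label{thm:queue}
Assume {\rm(H1)--(H3)} and $\rho<1$.
\begin{itemize}
\item[\rm(a)] The function $\det(zI-M(s_z))$ has at most $n$ zeros in $|z|<1$, counted with multiplicity.
\item[\rm(b)] The finitely many homogeneous linear conditions
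\begin{equation}\label{eq:cond}
c_x\text{ has no poles in }|z|<1,\qquad c_x(z)=x(z)+O(z^K)\quad(z\to0)
\end{equation}
have a one-dimensional space of solutions $x$. Exactly one solution satisfies $\lim_{z\uparrow1}\xi_x(z)\e=1$.
\item[\rm(c)] For this solution, $f_0=\Gamma x$ and $\E[z^X]=\xi_x(z)M(s_z)\e$.
\end{itemize}
\end{theorem}

The uniqueness in (b) rests on the following lemma. It requires neither positivity nor any bound near the unit circle.

\begin{lemma}\label{lem:unique}
The measures $\mu$ for which
\begin{equation}\label{eq:basic}
u(z)\big(zI-\G(s_z)\big)=\mu(\beta(z)-I),\qquad|z|<1,
\end{equation}
has a measure-valued analytic solution $u$ form a space of dimension at most one.
\end{lemma}

\begin{proof}
Write $\G(s_z)=\sum_jA_jz^j$ and $\beta(z)=\sum_j\beta_jz^j$. Let $\Phi$ be the transition kernel of the type from the start of a service until the number of customers has first dropped by one. It is a Markov kernel by the proof of Lemma~\ref{lem:stab}. Conditioning on the first service gives $\Phi=\sum_jA_j\Phi^j$. In particular $\Phi\ge A_0=\G(\lambda)$, so the rows of $\Phi^m$ dominate $\varepsilon e^{-\lambda t_2}\nu$ and $\Phi$ is Doeblin. The Markov kernel $\Pi=\sum_j\beta_j\Phi^j$ is also Doeblin, because its rows dominate $\eta\,B(\Phi)((0,1),\cdot)$. It therefore suffices to prove $\mu\Pi=\mu$.

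Define
\[
\hat A(z)=\sum_{l\ge0}z^l\sum_{j>l}A_j\Phi^{j-l-1},\qquad
\hat\beta(z)=\sum_{l\ge0}z^l\sum_{j>l}\beta_j\Phi^{j-l-1}.
\]
The coefficients are sub-Markov kernels, so both series converge for $|z|<1$. Comparing coefficients gives
\[
\G(s_z)-\Phi=\hat A(z)(zI-\Phi),\qquad \beta(z)-\Pi=\hat\beta(z)(zI-\Phi).
\]
By \eqref{eq:basic}, the analytic function $w(z)=u(z)(I-\hat A(z))-\mu\hat\beta(z)$ satisfies
\begin{equation}\label{eq:w}
w(z)(zI-\Phi)=\mu',\qquad\text{where }\mu'=\mu(\Pi-I).
\end{equation}
By \eqref{eq:doeblin} there is $\theta\in(0,1)$ such that $\|\mu''\Phi^j\|=O(\theta^j)$ for every measure $\mu''$ of total mass zero. Since $\mu'\one=0$, the series $\sum_{j\ge0}z^{-j-1}\mu'\Phi^j$ is analytic for $|z|>\theta$, vanishes at infinity and solves \eqref{eq:w}.

Fix $z$ with $\theta<|z|<1$, and let $\mu''$ be the difference between this series and $w(z)$. Then $\mu''\Phi=z\mu''$. Applying both sides to $\one$ gives $\mu''\one=0$. Hence $|z|^j\|\mu''\|=O(\theta^j)$, and $\mu''=0$. Thus $w$ extends to an entire function that vanishes at infinity. Liouville's theorem gives $w=0$, and so $\mu'=0$.
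\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:queue}]
\emph{Zeros.} Choose $|z_0|=1$ with $B(z_0)\ne1$. Then $\operatorname{Re}s_{z_0}>0$, so by Lemma~\ref{lem:matrix} the determinant is nonzero at $z_0$. By continuity it does not vanish identically in the disc. For $0\le t<1$, the same lemma shows that $\det(zI-tM(s_z))$ has no zeros in $t<|z|<1$. Apply the argument principle on a circle of radius between $t$ and $1$, and deform $t$ to $0$. This shows that there are exactly $n$ zeros in the disc. Letting $t\uparrow1$, Hurwitz's theorem gives (a). In particular, \eqref{eq:cond} consists of finitely many linear equations.

\emph{Two properties of $\Lambda$.} From now on $\G,V,U,H,\Xi,M$ are evaluated at $s_z$. If all values of $p$ are carried by $[0,a]$, then by (H3) so are those of $\Theta p$. The argument of Lemma~\ref{lem:matrix} therefore gives $\Lambda^K=0$. Also, if $p(z)=O(z^{j+1})$ with $j\ge0$, then $(\Lambda p)(z)=O(z^j)$. Consequently, for an analytic row vector $c(z)$, the equation
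\begin{equation}\label{eq:fLambda}
f=\Lambda f+cH
\end{equation}
has the unique analytic solution $f=\sum_{k<K}\Lambda^k(cH)$, and
\begin{equation}\label{eq:f0}
c(z)=x(z)+O(z^K)\quad\Longrightarrow\quad f(0)=\Gamma x.
\end{equation}

\emph{Existence.} Let $f(z)=\E[z^X;\text{type}\in\cdot\,]$ at a departure. Let $u(z)$ be the corresponding transform, at the start of a service, of the number of customers behind the one being served. The dynamics give $u=\Theta f$ and $f=u\G$. Hence \eqref{eq:basic} holds with $\mu=f_0$, and \eqref{eq:fLambda} holds with $c=uU$.

Let $x^*$ be the Taylor polynomial of $c$ up to order $K-1$. By \eqref{eq:f0}, $\Gamma x^*=f_0$, which is nonzero by Lemma~\ref{lem:stab}. Multiplying \eqref{eq:basic} by $\Xi$ gives
\[
u\Xi\,(zI-M)=f_0(\beta-I)\Xi.
\]
So $\xi_{x^*}=u\Xi$ and $c_{x^*}=c$, and $x^*$ satisfies \eqref{eq:cond}. Moreover $\xi_{x^*}\e=u\one\to1$ as $z\uparrow1$, and $\E[z^X]=u\G\Xi\e=\xi_{x^*}M\e$.

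\emph{Uniqueness.} Let $x$ be any solution of \eqref{eq:cond}. Now put $c=c_x$, let $f$ solve \eqref{eq:fLambda}, and put $u=\Theta f$ and $b=(\Gamma x)(\beta-I)$. Then $f=uV+cH$, and $zu=f+b$ by \eqref{eq:f0}. Thus
\begin{equation}\label{eq:uV}
u(zI-V)=cH+b.
\end{equation}
We claim that $uU=c$. For $z\ne0$, let $J$ be the block column with blocks $z^{-1}I,\dots,z^{-K}I$, and let $\Omega=\Xi J$. Since $V^K=0$, we have $(zI-V)\Omega=U$. So \eqref{eq:uV} gives $uU=(cH+b)\Omega$.

On the other hand, $(zI-M)J$ has first block $I-H\Omega$, and its other blocks are zero. Multiplying $\xi_x(zI-M)=b\Xi$ by $J$ gives $c(I-H\Omega)=b\Omega$, that is, $c=(cH+b)\Omega$. This proves the claim outside a finite set, and hence everywhere.

By the claim, \eqref{eq:uV} is equation \eqref{eq:basic} with $\mu=\Gamma x$. Lemma~\ref{lem:unique} gives $\Gamma x=a\,\Gamma x^*$ for a scalar $a$. Then $c_x=a\,c_{x^*}$ by \eqref{eq:xi}, and $x=ax^*$ by \eqref{eq:cond}.
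\end{proof}

\subsection{Waiting time and sojourn time}

Let $W$ be the time from the arrival of an arbitrary customer to the start of his service, and let $S$ be the time from his arrival to his departure.

\begin{theorem}\label{thm:wait}
Assume {\rm(H1)--(H3)} and $\rho<1$, and take $f_0$ from Theorem~\ref{thm:queue}. For $\operatorname{Re}s>0$ outside a discrete set, and in particular for all real $s>2\lambda$,
\begin{equation}\label{eq:W}
\E[e^{-sW}]=f_0\big(\lambda I-(\lambda-s)\bar P(s)\big)\Xi(s)
\Big((s-\lambda)I+\lambda B(M(s))\Big)^{-1}
\sum_{j\ge1}\P(B\ge j)M(s)^{j-1}\e .
\end{equation}
The transform $\E[e^{-sS}]$ is given by the same formula with $M(s)^j$ in place of $M(s)^{j-1}$.
\end{theorem}

\begin{proof}
Let $w(s)$ be the measure-valued transform of the waiting time of the first customer in a batch, jointly with the type at the start of his service. Then $\sigma(s)=w(s)B(\G(s))$ is the transform of the sojourn time of the whole batch, jointly with the final type. The time $\mathcal E$ from the arrival of this batch to that of the next is exponential and independent of both. For $t\ge0$,
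\begin{equation}\label{eq:overshoot}
\E\big[e^{-s(t-\mathcal E)};\mathcal E<t\big]=\frac{\lambda(e^{-st}-e^{-\lambda t})}{\lambda-s},
\end{equation}
where the value at $s=\lambda$ is defined by continuity. According as the next batch finds the system busy or empty, stationarity gives
\[
w(s)=\frac{\lambda(\sigma(s)-\sigma(\lambda))}{\lambda-s}+\sigma(\lambda)\bar P(s).
\]
The measure $\sigma(\lambda)$ counts the departures that empty the system per batch, and $f_0$ counts them per customer. Hence $\sigma(\lambda)=\E[B]f_0$. Rearranging, multiplying by $\Xi(s)$ and using Lemma~\ref{lem:matrix}, we obtain
\[
w(s)\Xi(s)\big((s-\lambda)I+\lambda B(M(s))\big)=\E[B]\,f_0\big(\lambda I-(\lambda-s)\bar P(s)\big)\Xi(s).
\]
By the same lemma, $B(M(s))$ is analytic and has spectral radius less than one. So the matrix on the left is invertible for $s>2\lambda$, and hence outside a discrete set.

An arbitrary customer is the $j$th of his batch with probability $\P(B\ge j)/\E[B]$, see \cite{Burke}. His waiting time then has transform $w(s)\G(s)^{j-1}\one=w(s)\Xi(s)M(s)^{j-1}\e$. His sojourn time includes one more service. Summing over $j$ completes the proof.
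\end{proof}

\section{Applications to road traffic}\label{sec:traffic}

The major road alternates between \emph{gaps} and \emph{blocks}. During a gap it has a phase $i\in\{1,\dots,N\}$. The phase changes to $j\ne i$ at rate $C_{ij}$. At rate $D_{ij}$ a block begins, after which a gap starts in phase $j$. Given $(i,j)$, the length of this block is independent of everything else and has finite mean. We put $C_{ii}=-\sum_{j\ne i}C_{ij}-\sum_jD_{ij}$, and assume that $C+D$ is irreducible and $D\ne0$. Let $\tilde D_{ij}(s)$ be $D_{ij}$ times the Laplace--Stieltjes transform of the block length.

Blocks of length zero are single vehicles, and give a Markovian arrival process. An MMPP with generator $Q$ and rates $q_i$ has $\tilde D(s)=D=\operatorname{diag}(q_i)$ and $C=Q-D$.

Vehicles reach the minor road in Poisson batches as in Section~\ref{sec:queue}. Each driver carries a class $\kappa\in\{0,\dots,R\}$ and a sequence $(T_k,\Delta_k)_{k\ge1}$ with $0<\Delta_k\le T_k<\infty$. These data are i.i.d.\ over drivers, and classes $1,\dots,R$ have positive probability. The drivers, their arrivals and the major road are mutually independent.

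\begin{definition}[Service time]
A driver starts his first attempt as soon as he is at the head of the queue and the major road is in a gap. His $k$th attempt, started at time $t$, succeeds if no block begins in $(t,t+T_k]$. He then departs at time $t+\Delta_k$. Otherwise his next attempt starts at the end of the first such block. His service time runs from the start of his first attempt to his departure.
\end{definition}

Our assumptions are the following.
\begin{itemize}
\item[(A1)] In class $0$, $T_k\le T_1$ for all $k$. Given $\kappa=r\ge1$, the sequence $(T_k,\Delta_k)_{k\ge2}$ is independent of $T_1$.
\item[(A2)] There are $L,\tau,\delta\ge0$ and an integer $K\ge1$ such that, almost surely and for all $k$,
\[
T_k-\Delta_k\le L,\qquad T_1\ge\tau,\qquad\Delta_k\ge\delta,\qquad L\le\tau+(K-1)\delta.
\]
\item[(A3)] A lone driver has a finite mean service time, whatever the initial phase.
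\end{itemize}

Class $0$ covers B$_1$, B$_3$ and any impatience rule that makes $T_k$ nonincreasing in $k$. The other classes cover B$_2$ and the driver profiles of \cite{ABM}. Assumption (A2) holds whenever $T_k-\Delta_k$ is bounded and $\Delta_k$ is bounded away from zero. It also holds, with $L=0$ and $K=1$, in all three models of \cite{ABN}. Limited gap reusability corresponds to $K=1$. Assumption (A3) is automatic when the $T_k$ are bounded by a constant, since each attempt then succeeds with a probability bounded away from zero.

To define types, let $t$ be the start or the end of a service. The \emph{horizon} is the maximum of $t$ and the right endpoints of the intervals accepted by the drivers already served. The type is $(y,i)$ if the horizon is $t+y$ and the phase at the horizon is $i$. By (A2), $0\le y\le L$. Given the drivers and their arrival times, the horizon is a stopping time of the major road, and the history of the queue depends on that road only up to the horizon. By the strong Markov property, the minor road is a queue of the form described in Section~\ref{sec:queue}. The set-up time is the residual block, if any, met by a batch that finds the minor road empty.

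We now introduce the ingredients of the service kernel. Put
\[
\Psi_s(t)=\int_0^te^{(C-sI)v}\,{\rm d}v\ \tilde D(s),
\]
and, for a given driver,
\[
\alpha_kh=e^{-s\Delta_k}e^{CT_k}h(T_k-\Delta_k),\qquad
Zh=\sum_{k\ge2}\Psi_s(T_2)\cdots\Psi_s(T_{k-1})\,\alpha_kh,\qquad\chi=1_{\{\kappa=0\}}.
\]
An empty product is $I$. With expectations taken over the driver, define
\begin{align}
V(s)h(y)&=\E\Big[1_{\{T_1<y\}}\Big(e^{-s\Delta_1}h(y-\Delta_1)-e^{-Cy}\alpha_1h
-\chi e^{-Cy}\big(\Psi_s(T_1)-\Psi_s(y)\big)Zh\Big)\Big],\label{eq:V}\\
U(s)(y)&=\big[\ \one\ \big|\ e^{-Cy}\ \big|\ {-e^{-Cy}\Psi_s(y)}\ \big|\ U_1(y)\ \big|\ \cdots\ \big|\ U_R(y)\ \big],\label{eq:U}\\
H(s)h&=\big(0;\ \E[\alpha_1h+\chi\Psi_s(T_1)Zh];\ \E[\chi Zh];\ \E[Zh\mid\kappa=1];\ \dots;\ \E[Zh\mid\kappa=R]\big).\label{eq:H}
\end{align}
Here semicolons separate the blocks of a column, and
\[
U_r(y)=e^{-Cy}\,\E\big[1_{\{\kappa=r,\,T_1\ge y\}}\big(\Psi_s(T_1)-\Psi_s(y)\big)\big].
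\]

\begin{theorem}\label{thm:traffic}
Assume {\rm(A1)--(A3)}. The service-time transform is
\[
\G(s)=V(s)+U(s)H(s),\qquad V(s)^K=0,
\]
with $V,U,H$ given by \eqref{eq:V}--\eqref{eq:H}. The idle kernel is
\begin{equation}\label{eq:Pbar}
\bar P(s)h(y)=\int_0^y\lambda e^{-\lambda v}h(y-v)\,{\rm d}v
+\lambda e^{-\lambda y}\big(\lambda I-C-\tilde D(\lambda)\big)^{-1}
\Big(I+\frac{\tilde D(s)-\tilde D(\lambda)}{\lambda-s}\Big)h(0).
\end{equation}
Hypotheses {\rm(H1)--(H3)} hold with $d=(R+2)N+1$. Consequently, the minor road is stable, in the sense of Lemma~\ref{lem:stab}, if and only if $\lambda\E[B]<1/g$. In that case its queue length, waiting time and sojourn time are given by Theorems~\ref{thm:queue} and~\ref{thm:wait}, with matrices of order $K((R+2)N+1)$.
\end{theorem}

\begin{proof}
\emph{The service kernel.} Condition on the driver. The matrix $e^{Ct}$ gives the probability that no block begins within time $t$, jointly with the final phase. The matrix $\Psi_s(t)$ is the transform of the time until the end of the first block, on the event that this block begins within time $t$. After a failed attempt the horizon has been passed, so the remainder of the service after the first failure has transform $Z$.

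Let the service start with lag $y$. If $T_1<y$, the first attempt succeeds and the horizon does not move. This contributes $e^{-s\Delta_1}h(y-\Delta_1)$. If $T_1\ge y$, the driver inspects an interval of length $T_1-y$ beyond the horizon. Success contributes
\[
e^{-s\Delta_1}e^{C(T_1-y)}h(T_1-\Delta_1)=e^{-Cy}\alpha_1h,
\]
and failure contributes
\[
e^{-sy}\Psi_s(T_1-y)Zh=e^{-Cy}\big(\Psi_s(T_1)-\Psi_s(y)\big)Zh.
\]
Therefore
\begin{equation}\label{eq:G}
\begin{split}
\G(s)h(y)={}&\E\big[1_{\{T_1<y\}}e^{-s\Delta_1}h(y-\Delta_1)\big]\\
&+e^{-Cy}\,\E\big[1_{\{T_1\ge y\}}\big(\alpha_1h+(\Psi_s(T_1)-\Psi_s(y))Zh\big)\big].
\end{split}
\end{equation}
By (A1), the contribution of class $r\ge1$ to the term containing $Z$ factorizes as $U_r(y)\E[Zh\mid\kappa=r]$. In the rest of the second line, write $1_{\{T_1\ge y\}}=1-1_{\{T_1<y\}}$. The constant $1$ produces the second and third blocks of $UH$. The terms with $1_{\{T_1<y\}}$, together with the first line, form $V$. This proves \eqref{eq:dec}.

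\emph{The idle kernel.} A batch that arrives a time $v\le y$ after the departure finds lag $y-v$ and an unchanged horizon. This gives the integral in \eqref{eq:Pbar}. With probability $e^{-\lambda y}$ the horizon is passed first, and the next service starts with lag $0$. Let $P_0(s)$ be the matrix transform of the set-up time and new phase, seen from the horizon. Conditioning on the first event and using \eqref{eq:overshoot} gives
\[
(\lambda I-C)P_0(s)=\lambda I+\tilde D(\lambda)P_0(s)+\lambda\frac{\tilde D(s)-\tilde D(\lambda)}{\lambda-s}.
\]
The matrix $\lambda I-C-\tilde D(\lambda)$ is strictly diagonally dominant, so \eqref{eq:Pbar} follows.

\emph{Hypothesis {\rm(H3)}.} The kernel \eqref{eq:V} vanishes for $y\le\tau$, because $T_1\ge\tau$. On $\{T_1<y\}$ it evaluates $h$ only at $y-\Delta_1$, at $T_1-\Delta_1$ and, in class $0$, at the points $T_k-\Delta_k\le T_1-\Delta_k$. All these points lie in $[0,y-\delta]$. As in Lemma~\ref{lem:matrix}, $V^K=0$. By \eqref{eq:Pbar}, $\bar P$ does not increase the lag. Finally, $e^{-Cy}$ is bounded on $[0,L]$, and $\Psi_s$, $\alpha_1$ and $Z$ are Laplace transforms of sub-probability kernels. Hence $V,U,H$ are Laplace transforms of objects of bounded total variation, and are analytic for $\operatorname{Re}s>0$.

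\emph{Hypothesis {\rm(H1)}.} Couple services from $(y,i)$ and $(0,i)$ by using the same driver and the same road beyond the horizon. Let $\theta$ be the time from the horizon to the next block. It has finite mean, since $C+D$ is irreducible and $D\ne0$. If the first attempt from $(y,i)$ succeeds, the service lasts at most $y+\theta$. If it fails, so does the first attempt from $(0,i)$, and the two service times differ by $y$. Thus
\[
\gamma(y,i)\le L+\E_i[\theta]+\gamma(0,i),
\]
which is finite by (A3). The mean set-up time is bounded by \eqref{eq:Pbar}, because the blocks have finite means.

\emph{Hypothesis {\rm(H2)}.} An idle period ends beyond the horizon, in a gap in phase $1$, with probability at least $\lambda e^{-\lambda L}[(\lambda I-C-\tilde D(\lambda))^{-1}]_{i1}$. This is positive by irreducibility, which gives $\eta$.

Irreducibility also gives $t_0>0$ with the following property. From each phase, with positive probability, the road is in a gap in phase $1$ after time $t_0$ and has had at most $N$ blocks. Choose $0<a<b$ such that a driver satisfies
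\begin{equation}\label{eq:typical}
a\le\Delta_k\le T_k\le b\qquad\text{for all }k\le N+1
\end{equation}
with positive probability. Choose an integer $\ell$ with $\ell a\ge L+t_0$, and put $m=2\ell$, $t_1=ma$ and $t_2=L+t_0+mb$.

Start $m$ back-to-back services at time $0$. Consider the event that all $m$ drivers satisfy \eqref{eq:typical}, and that the road beyond the initial horizon behaves as just described and then makes no transition for a further time $t_2$. Its probability is bounded below uniformly in the initial type. On this event the road stays in one gap, in phase $1$, throughout $[L+t_0,t_2]$.

By induction, driver $j$ fails at most $N$ times and starts his successful attempt by time $L+t_0+(j-1)b$. Indeed, his first attempt starts by that time. Any of his first $N+1$ attempts that starts by then can fail only because of one of the early blocks, and these all end by $L+t_0$. Hence the total duration lies in $[t_1,t_2]$, and the final horizon lies in $[L+t_0,t_2]$. The final phase is therefore $1$.

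The last $\ell$ drivers start no earlier than $\ell a\ge L+t_0$, so they succeed at once. Each changes the lag from $y'$ to $\max(y',T_1)-\Delta_1$. Their merging times add up to at least $L$, so the final lag does not depend on the lag that the first of them inherited. It is a function of these $\ell$ drivers alone. Since drivers and road are independent, the conditional law $\nu$ of the final type does not depend on the initial type. This proves (H2), and the remaining assertions follow from Section~\ref{sec:queue}.
\end{proof}

\subsection{Special case: constant and consistent critical gaps}

Suppose that each driver has $(T_k,\Delta_k)=(T,\Delta)$ for all $k$, and put
\[
\omega_s(y)=e^{-Cy}\big(I-\Psi_s(y)\big).
\]
This matrix is invertible, because the absolute row sums of $\Psi_s(y)$ are less than one. Now $Zh=(I-\Psi_s(T))^{-1}\alpha_1h$, and \eqref{eq:G} becomes
\begin{equation}\label{eq:consistent}
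\G(s)h(y)=\E\big[e^{-s\Delta}\,\omega_s(y)\,\omega_s(y\vee T)^{-1}\,h\big((y\vee T)-\Delta\big)\big].
\end{equation}
With the same $V$, one may then use $U=[\one\mid\omega_s]$ and $Hh=(0;\E[e^{-s\Delta}\omega_s(T)^{-1}h(T-\Delta)])$. This lowers the order of the matrices to $K(N+1)$.

For an MMPP and a constant $T=\Delta$, the lag is always zero, and \eqref{eq:consistent} is equivalent to
\[
\G(s)=e^{-sT}e^{CT}+\int_0^Te^{-st}e^{Ct}\operatorname{diag}(q_i)\,{\rm d}t\ \G(s).
\]
This is \cite[Theorem 1]{ABN}, with $\phi(t)=e^{Ct}$ and $\psi(t)=\phi(t)\operatorname{diag}(q_i)$ as in the proof given there.

\begin{remark}
Theorem~\ref{thm:traffic} does not cover unbounded differences $T_k-\Delta_k$, merging times that exceed the critical gap, or dependence between attempts beyond (A1). We do not claim that the order of the matrices is minimal.
\end{remark}

\section{Examples}\label{sec:examples}

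In both examples $N=1$, $C=-q$, the drivers are consistent, $T$ is bounded and $\Delta$ is constant.

\subsection{Example 1: the effect of repeated reuse on capacity}

Capacities for mixed drivers have a long literature; see \cite{CP,HW}. We compute one here to illustrate the role of $K$, without claiming priority for the formula. Let $\bar b$ be the mean block length. Then $\omega_0(y)=1$, and the derivative of $\omega_s(y)$ at $s=0$ is
\[
\dot\omega(y)=(\bar b+1/q)(e^{qy}-1)-y.
\]
By \eqref{eq:consistent}, $\gamma(y)=\Delta+\E[\dot\omega(y\vee T)]-\dot\omega(y)$, and the lag moves from $y$ to $(y\vee T)-\Delta$. Let $T^{(0)},T^{(1)},\dots$ be independent copies of $T$, and put
\[
T^*=\max_{j\ge0}\big(T^{(j)}-j\Delta\big),\qquad\text{so that}\quad\P(T^*\le t)=\prod_{j\ge0}\P(T\le t+j\Delta).
\]
If $Y$ has the law of $T^*-\Delta$ and is independent of $T$, then $Y\vee T$ has the law of $T^*$. So $\pi$ is the law of $T^*-\Delta$, and the capacity is
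\begin{equation}\label{eq:cap}
\frac1g=\frac{q}{(1+q\bar b)(1-e^{-q\Delta})\,\E[e^{qT^*}]}.
\end{equation}
Under limited gap reusability the values of $T$ differ by at most $\Delta$, and $T^*=T^{(0)}$.

Take the critical gaps of \cite[Example 2]{ABN}, which are $5$ and $25$ seconds with probabilities $0.9$ and $0.1$. Let $\Delta=4$ seconds, $\bar b=0$ and $q=360$ vehicles per hour, so that $K=5$. Then $T^*=25-4j$ with probability $0.1\cdot0.9^j$ for $0\le j\le4$, and $T^*=5$ otherwise. We find $\E[e^{qT^*}]\approx3.799$ and a capacity of about $287$ vehicles per hour. Replacing $T^*$ by $T$ in \eqref{eq:cap} would give about $404$.

\subsection{Example 2: finitely many types do not suffice}

Let the major stream be Poisson and let $T$ be uniform on $[\Delta,2\Delta]$. Then $K=1$, $V=0$ and
\[
\omega_s(y)=\frac{se^{qy}+qe^{-sy}}{s+q}.
\]
For $\rho<1$, Theorem~\ref{thm:queue} shows that $f_0$ has a density proportional to $1/\omega_\lambda(y+\Delta)$ on $[0,\Delta]$, and that
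\[
\E[z^X]=\frac{f_0(\beta(z)-I)\omega_s\cdot e^{-s\Delta}\,\E[1/\omega_s(T)]}{z-e^{-s\Delta}\,\E[\omega_s(T-\Delta)/\omega_s(T)]},\qquad s=s_z.
\]
The constant in $f_0$ is fixed by letting $z\uparrow1$.

Even here, no semi-Markov model with finitely many types reproduces the back-to-back service times $G^{(1)},G^{(2)},\dots$ In such a model, the functions $s'\mapsto\E[e^{-sG^{(1)}-s'G^{(2)}}]$, indexed by $s>0$, span a finite-dimensional space. By \eqref{eq:consistent}, for any law of the initial lag, this joint transform equals
\[
\E\big[\omega_{s'}(T-\Delta)/\omega_s(T)\big]
\]
times a positive function of $s$ and a positive function of $s'$. A finite model would thus give $0<s_1<\dots<s_k$ and nonzero $a_1,\dots,a_k$ such that $\varphi=\sum_ja_j/\omega_{s_j}$ satisfies
\[
\E[\varphi(T)\,\omega_{s'}(T-\Delta)]=0\qquad\text{for all }s'>0.
\]
Letting $s'\to\infty$ gives $\E[\varphi(T)e^{qT}]=0$, and hence $\E[\varphi(T)e^{-s'T}]=0$ for all $s'>0$. So $\varphi$ vanishes on $[\Delta,2\Delta]$ and, being meromorphic, everywhere. But the zeros of $\omega_s$ are the solutions of $e^{(s+q)t}=-q/s$, whose imaginary parts are the odd multiples of $\pi/(s+q)$. The last term of $\varphi$ therefore has a pole closer to the real axis than any pole of the other terms. This is a contradiction.

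\end{document}
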